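# Linear Contextual Bandits with Adversarial Reordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear contextual bandits against an adversary that alters no reward. It sees the realized rewards of pending rounds and chooses the order in which they are served, holding back at most $k$ at a time. Already for $k=1$ it can bias the noise in every round, so guarantees for corrupted rewards become vacuous. For dimension $d$ and horizon $T\ge d^3$, we prove that the minimax regret is $\tilde\Theta(d\sqrt T+d^{3/2}k)$ when $k\le T^{2/3}/d^{7/6}$. Holding back $k$ rounds can therefore cost $\sqrt d$ times more than overwriting $k$ rewards. This extra factor disappears for large buffers: when $k\ge T^{2/3}$, the minimax regret is $\tilde\Theta(\min\{dk,T\})$. It also disappears when rounds carry timestamps, in which case the minimax regret is $\tilde\Theta(\min\{d\sqrt T+dk,T\})$ for every $k$.

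## 1 Introduction

The theory of robust bandits usually charges an attacker for the amount by which it changes the rewards (Lykouris et al., 2018). An attacker who controls a request queue need not change anything. It can let dissatisfied users through when the learner is testing one product, and keep satisfied users waiting until later.

The corruption model of Zhao, Zhou and Gu (2021) contains both ingredients of this attack. Their adversary sees the realized noise of every action before the agent moves. They also remark that their regret bound survives if the adversary picks the decision sets. In their protocol, however, the decision set is fixed before the noise is drawn, so the two powers never interact. This suggests a question.

> How much regret can the adversary cause, with no corruption at all, if it uses the noise it has seen to decide which round comes next?

We measure this power by the number $k$ of rounds that the adversary may hold back at one time. A corruption budget is spent once, whereas a buffer can be emptied and refilled. The problem is to determine how often a refill can escape the agent's notice. We prove the following.

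- A new optimistic algorithm has regret $\tilde O(d\sqrt T+d^{3/2}k)$. Its bonus is the trace of the square root of a covariance matrix.
- Every algorithm has regret $\tilde\Omega(\min\{d^{3/2}k,\ d^{1/3}T^{2/3}\})$, even when the sequence of decision sets is fixed and known. Hence the exponent $3/2$ is sharp.
- A second algorithm has regret $\tilde O(dT^{2/3}+dk)$. The cutoff at $T^{2/3}$ in the lower bound is thus a property of the problem.
- If the agent is told when each request arrived, the minimax regret is $\tilde\Theta(\min\{d\sqrt T+dk,T\})$.

**Notation.** We write $\|x\|_A=\sqrt{x^\top Ax}$, $\|A\|$ for the operator norm, and $A^\dagger$ for the pseudoinverse. For a distribution $p$ on vectors, $\Sigma_p=\mathbb E_{a\sim p}[aa^\top]$. A tilde hides powers of $\log T$, and $C,C_0,C_1$ denote absolute constants.

## 2 Related Work

**Linear bandits with corruptions.** The multiplicative dependence on the corruption level in Zhao et al. (2021) was made additive by Wei et al. (2022) and He et al. (2022). With a known level, the latter pay $\tilde O(d)$ per unit of corruption, even if the adversary sees the current action. This matches a lower bound of Bogunovic et al. (2021). For a fixed decision set and an adversary that does not see the action, Liu et al. (2024) pay $\tilde O(\sqrt d)$. Remark 3.1 explains why these results do not apply to reordering.

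**Order of the data.** An adversary that reorders a random stream through a bounded buffer appears in Guha and McGregor (2009), who study quantile estimation. Shumailov et al. (2021) demonstrate ordering attacks on stochastic gradient descent. Shamir and Szlak (2017) let the *learner* permute nearby rounds, and Bernasconi et al. (2025) study adversarial losses in random order. We know of no earlier regret bounds for our model.

**Reward-dependent delays.** The closest bandit models let the delay of the feedback depend on the reward (Lancewicki et al., 2021; Zhang et al., 2025). See also Schlisselberg et al. (2026) for delays in linear bandits. In these models the action is chosen before the selection takes place, and the bias is repaired when the feedback arrives. Our timestamped problem behaves similarly. Without timestamps, a held request may be answered by a later policy, and the bias can become permanent.

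## 3 Preliminaries

**Reordered linear contextual bandits.** Let $T\ge2$, $1\le d\le T$ and $0\le k\le T$. The unknown parameter satisfies $\|\mu^*\|_2\le\sqrt d$. A *request* is a pair $\omega=(\mathcal D,r)$, where $\mathcal D$ is a finite nonempty subset of the unit ball of $\mathbb R^d$ and $r:\mathcal D\to[-1,1]$. Round $t$ has three steps.

1. Requests are created one by one until $k+1$ are pending. For each, the adversary chooses $\mathcal D$ and the environment draws $r$. Given $\mathcal D$ and the whole past, $r(a)$ has mean $\langle a,\mu^*\rangle$ for every $a\in\mathcal D$. The adversary then sees all of $r$.
2. The adversary serves one pending request $\omega_t=(\mathcal D_t,r_t)$.
3. The agent sees $\mathcal D_t$, chooses $a_t\in\mathcal D_t$ and observes $r_t(a_t)$.

The adversary knows $\mu^*$ and the past, but not the agent's future random choices. The agent knows $d$, $k$ and $T$. In the *timestamped* version, it is also told the round in which $\omega_t$ was created. The case $k=0$ is the usual stochastic problem.

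We write $\epsilon(a)=r(a)-\langle a,\mu^*\rangle$, so $|\epsilon(a)|\le2$. No bound below depends on $|\mathcal D|$. An infinite decision set can be replaced by a finite $1/(T\sqrt d)$-net at a total cost of 1.

**Regret.** We define
$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\max_{a\in\mathcal D_t}\langle a-a_t,\mu^*\rangle .$$
The minimax regret is $\mathcal R(d,k,T)$ without timestamps and $\mathcal R^{\rm ts}(d,k,T)$ with them.

**Served and created requests.** Let $\mathcal P_t$ be the set of requests pending just before round $t$, so $|\mathcal P_t|\le k$. For any function $h$ of a request and any $s\le t$,
$$\sum_{i=s}^t h(\omega_i)=\sum_{\omega\text{ created in }[s,t]}h(\omega)+\sum_{\omega\in\mathcal P_s}h(\omega)-\sum_{\omega\in\mathcal P_{t+1}}h(\omega).\tag{3.1}$$
Reordering thus changes a *fixed* statistic by at most $2k$ terms. The agent pays for these terms again whenever it changes the statistic.

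**Remark 3.1.** Take $k=1$ and $\mu^*=0$, and let all actions of a request share one random sign as their reward. Suppose the adversary serves the smaller sign in odd rounds and the larger in even rounds. From round 2 on, the served noise has mean at most $-1/2$ in odd rounds and at least $1/2$ in even rounds. Imitating this by corruption takes a budget of $\Omega(T)$.

## 4 Warm up: Algorithm for Known Arrival Times

Fix $\beta>0$. Given a matrix $V\succ0$, an estimate $m$ and a decision set $\mathcal D$, choose a distribution on $\mathcal D$ by
$$p\in\arg\max_p\ \mathbb E_{a\sim p}\langle a,m\rangle+2\beta\,\mathrm{tr}\,S_p,\qquad S_p=\big(V^{-1/2}\Sigma_pV^{-1/2}\big)^{1/2}.\tag{4.1}$$
This is a concave maximization. Ties, here and later, are broken by a fixed rule. With $S=S_p$, set
$$\tau=\mathrm{tr}\,S,\qquad G=V^{1/2}SV^{1/2},\qquad g(a)=V^{1/2}S^\dagger V^{-1/2}a.\tag{4.2}$$

**Algorithm 1 (Mixed OFUL).** Set $V_1=I/d$ and $b_1=0$. In phase $j=1,2,\dots$, put $m_j=V_j^{-1}b_j$ and start a counter at zero. In each round $t$ of the phase:

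1. Let $i\le j$ be the phase in which $\omega_t$ was created. Call the round *stale* if $i<j$.
2. Compute $p_t,\tau_t,G_t,g_t$ from $(V_i,m_i,\mathcal D_t)$, and play $a_t\sim p_t$.
3. If the round is not stale, add $\tau_t$ to the counter.

The phase ends when the counter reaches 1 or $t=T$. Writing $I_j$ for its rounds, update
$$V_{j+1}=V_j+\sum_{t\in I_j}G_t,\qquad b_{j+1}=b_j+\sum_{t\in I_j}g_t(a_t)r_t(a_t).$$

**Lemma 4.1 (One round).** The following hold, with expectations over $a\sim p$.

(i) $\mathbb E[g(a)a^\top]=G$ and $\mathbb E[g(a)g(a)^\top]\preceq V$. Consequently $\mathbb E\|g(a)\|^2_{V^{-1}}\le d$, $\|G\|\le\|V\|^{1/2}$, and $\|\mathbb E[g(a)c(a)]\|_{V^{-1}}\le\max_a|c(a)|$ for every function $c$.

(ii) For every $\mu\in\mathbb R^d$ and $a'\in\mathcal D$,
$$\mathbb E\langle a'-a,\mu\rangle\le2\beta\tau+\frac{\|\mu-m\|_G^2}{2\beta}.$$

Let $J=1+2d\log_2(1+T\sqrt d)=O(d\log T)$.

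**Theorem 4.2.** Set $Z=1+6\sqrt{dT}+2k\sqrt J$ and $\beta=Z/\sqrt J$. With timestamps, Algorithm 1 satisfies
$$\mathrm{Regret}(T)=O\big(d\sqrt{T\log T}+kd\log T\big).$$
Conversely, $\mathcal R^{\rm ts}(d,k,T)=\Omega(d\sqrt T+\min\{dk,T\})$ whenever $T\ge d^2$.

**Remark 4.3.** Restricted to point masses, (4.1) is the OFUL rule of Abbasi-Yadkori et al. (2011), whose rare switching we also adapt. In that case $G=aa^\top/\|a\|_{V^{-1}}$, an uncapped form of the uncertainty weight of He et al. (2022). Foster et al. (2020) maximize the estimated reward plus a log-determinant of the covariance. The trace of the square root was used as a regularizer by Allen-Zhu et al. (2015). Its role here is the last inequality in Lemma 4.1(i), which bounds the influence of one request with no factor of $d$.

## 5 Algorithms for Unknown Arrival Times

**Small buffers.** Without timestamps, we run Algorithm 1 with $i=j$ in every round, so that no round is stale. The boundary terms in (3.1) then accumulate over the phases, and we enlarge $\beta$ to account for them.

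**Large buffers.** When $k$ is large, the agent can afford to explore in a small fraction of the rounds without regard to the estimated gaps. This lets it update different parts of its exploration rule at different speeds.

Let $L=\lfloor\log_2d\rfloor$ and $n_\ell=2^\ell$ for $0\le\ell\le L$. Level $\ell$ keeps a convex confidence set $\mathcal C_\ell$ and an earlier copy of it, $\Theta_\ell\supseteq\mathcal C_\ell$. Let $m_\ell$ and $\Gamma_\ell$ be the mean and covariance of the uniform distribution on $\Theta_\ell$.

**Cascade of designs.** Given $\mathcal D$, put $Q_{L+1}=I/(dT^2)$. For $\ell=L,\dots,0$ define
$$p_\ell\in\arg\max_p\log\det(Q_{\ell+1}+2n_\ell\Sigma_p),\qquad H_\ell=2n_\ell\Sigma_{p_\ell},\qquad Q_\ell=Q_{\ell+1}+K_\ell .\tag{5.1}$$
Here $\Gamma_\ell^{1/2}K_\ell\Gamma_\ell^{1/2}$ is obtained from $\Gamma_\ell^{1/2}H_\ell\Gamma_\ell^{1/2}$ by capping all eigenvalues at the $n_\ell$-th largest. Its top eigenvalue therefore has multiplicity at least $n_\ell$. Also $0\preceq K_\ell\preceq H_\ell$ and $\mathrm{rank}(H_\ell-K_\ell)<n_\ell$.

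Let $\pi_\ell$ be the equal mixture of $p_\ell$ and a G-optimal design for $\mathcal D$ (Lemma D.1). The map $\mathcal D\mapsto\pi_\ell$ depends only on the sets $\Theta_{\ell'}$ with $\ell'>\ell$. For $u\in\mathbb R^d$, define
$$\psi_\ell(u,a)=\frac{\langle a,u\rangle}{\|u\|_{\Sigma_{\pi_\ell}}},\qquad\phi_\ell(u)=\mathbb E_{a\sim\pi_\ell}[\psi_\ell(u,a)\,a],$$
with $0/0=0$. These satisfy
$$\mathbb E_{\pi_\ell}\psi_\ell^2\le1,\qquad|\psi_\ell|\le\sqrt{2d},\qquad\|\phi_\ell(u)\|_2\le1,\qquad\langle\phi_\ell(u),u\rangle=\|u\|_{\Sigma_{\pi_\ell}}.\tag{5.2}$$
An additional subscript $t$ denotes the value in round $t$. Let $\mathcal U$ be a $1/T$-net of the ball of radius $3\sqrt d$, with $|\mathcal U|\le(7T\sqrt d)^d$.

**Algorithm 2 (Multi-level centroid).** The parameters are $q$ and $\kappa$. For each level, let $\mathcal C_\ell=\Theta_\ell$ be the ball of radius $2\sqrt d$, and set $t_\ell=1$. In round $t$:

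1. Compute (5.1) for $\mathcal D_t$.
2. Draw $f(t)$, which equals each level with probability $q$ and is "greedy" otherwise. If $f(t)=\ell$, play $a_t\sim\pi_{t,\ell}$. Otherwise play a maximizer of $\langle a,\hat\mu_t\rangle$, where
$$\hat\mu_t\in\arg\min_{\|\mu\|_2\le\sqrt d}\ \sum_\ell\|\mu-m_\ell\|_{K_{t,\ell}}.$$
3. For every $\ell$, keep only those $\mu\in\mathcal C_\ell$ that satisfy, for all $u\in\mathcal U$,
$$\Big|\sum_{s=t_\ell}^t\Big(\frac{\mathbf 1\{f(s)=\ell\}}{q}\,\psi_{s,\ell}(u,a_s)\,r_s(a_s)-\langle\phi_{s,\ell}(u),\mu\rangle\Big)\Big|\le\kappa.\tag{5.3}$$
4. *Refresh* every level with $\mathrm{vol}\,\mathcal C_\ell\le e^{-\sqrt{n_\ell}}\,\mathrm{vol}\,\Theta_\ell$. This means setting $\Theta_\ell=\mathcal C_\ell$ and $t_{\ell'}=t+1$ for all $\ell'\le\ell$.

If some volume becomes zero, the agent stops updating and plays arbitrarily. A *segment* of level $\ell$ is a maximal interval of rounds with the same $t_\ell$.

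## 6 Main Results

All results in this section concern the problem without timestamps.

**Theorem 6.1.** Set $Z=1+6\sqrt{dT}+4kJ$ and $\beta=Z/\sqrt J$. Algorithm 1, run with $i=j$, satisfies
$$\mathrm{Regret}(T)=O\big(d\sqrt{T\log T}+k(d\log T)^{3/2}\big).$$

**Theorem 6.2.** If $T\ge d^3$, then
$$\mathcal R(d,k,T)=\Omega\Big(\min\Big\{k\Big(\frac d{\log T}\Big)^{3/2},\ \Big(\frac d{\log T}\Big)^{1/3}T^{2/3}\Big\}\Big).$$
This holds even if the requests are independent, the rewards are $\pm1$, and the agent knows $\mathcal D_1,\dots,\mathcal D_T$ in advance.

**Theorem 6.3.** Let $T\ge d^3$, and for a sufficiently large $C_0$ set
$$q=\frac d{(L+1)T^{1/3}},\qquad\kappa=4k+C_0\Big(\sqrt{\frac{dT\log T}q}+\frac{d^{3/2}\log T}q\Big).$$
Then Algorithm 2 satisfies $\mathrm{Regret}(T)=\tilde O(dT^{2/3}+dk)$.

Since $\mathcal R^{\rm ts}\le\mathcal R\le2T$, these theorems and Theorem 4.2 give the following.

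**Corollary 6.4.** For $T\ge d^3$,
$$\mathcal R(d,k,T)=\begin{cases}\tilde\Theta\big(d\sqrt T+d^{3/2}k\big),&k\le T^{2/3}/d^{7/6},\\[2pt] \tilde\Theta\big(\min\{dk,T\}\big),&k\ge T^{2/3}.\end{cases}$$

**Remark 6.5.** Reordering does not change the minimax rate up to $k\approx\sqrt{T/d}$, and timestamps extend this range to $k\approx\sqrt T$. For $\sqrt T\le k\le T^{2/3}/d^{7/6}$, timestamps reduce the minimax regret by a factor of $\tilde\Theta(\sqrt d)$. In the same range, an adversary that instead overwrites $k$ rewards after seeing the actions can force only $\tilde O(dk)$ regret (He et al., 2022).

**Remark 6.6.** We do not determine the rate for $T^{2/3}/d^{7/6}<k<T^{2/3}$. There our bounds differ by a factor of at most $\tilde O(\sqrt d)$.

## 7 Proof Outline

**Upper bounds for Algorithm 1.** Let $e_j=V_j(m_j-\mu^*)$ and $W_j=V_j^{-1}-V_{j+1}^{-1}\succeq0$. For a sequence $x=(x_j)$ indexed by the phases, define the seminorm
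$$[\![x]\!]=\Big(\sum_j\|x_j\|_{W_j}^2\Big)^{1/2}.$$

**Lemma 7.1.** In both versions of Algorithm 1 there are at most $J$ phases, and
$$\mathrm{Regret}(T)\le2\sqrt{JT}+2\,\mathbb E[\text{number of stale rounds}]+2\beta J+\mathbb E[\![e]\!]^2/\beta.$$

**Lemma 7.2.** In both versions $\mathbb E[\![e]\!]^2\le Z^2$, with $Z$ as in Theorem 4.2 or Theorem 6.1 respectively.

With timestamps, each request is answered by the policy in force at its creation, so only the requests still pending cause bias. Without them, each phase can leave behind a bias of order $k$.

**Lower bound.** The parameter consists of one *needle* and about $d/\log T$ *keys*, one for each stage of the game. The needle is one of many nearly orthogonal vectors, as in the lower bounds for misspecification of Du et al. (2020) and Lattimore et al. (2020). A bias of $\gamma$ per round hides a needle with gap about $\gamma\sqrt d$. A full buffer supplies this bias for $k/\gamma$ rounds, which costs the agent about $\sqrt d\,k$.

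The difficulty is the refill. To collect requests whose noise has one sign, the adversary must serve those with the opposite sign, and their noise would reveal the needle. We therefore place the revealing noise only on actions that carry the key of the current stage. During the refill, the same noise cancels the signal of the key, so the agent cannot find these actions. Afterwards it must either use the key and receive biased rewards, or pay constant regret for each informative sample. Each key permits one refill, which gives $d\cdot\sqrt d\,k$. The option of paying for samples gives the cutoff at $T^{2/3}$.

**Upper bound for Algorithm 2.** The first lemma says that the levels together control every action.

**Lemma 7.3.** In (5.1), $aa^\top\preceq(L+1)Q_0$ for every $a\in\mathcal D$.

**Lemma 7.4.** With probability at least $1-1/T$, the vector $\mu^*$ satisfies every constraint (5.3) with $\kappa-1$ in place of $\kappa$.

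**Lemma 7.5.** Let $X$ be uniform on a convex body, with mean $m$ and covariance $\Gamma$. Let $\Phi(z)=\sum_s\|z\|_{K_s}$ be a finite sum, where $K_s\succeq0$ and the top eigenvalue of each $\Gamma^{1/2}K_s\Gamma^{1/2}$ has multiplicity at least $n\ge1$. For every $\mu$ and $\eta>0$,
$$\mathbb P\big(\Phi(X-\mu)\le\eta\big)>e^{-\sqrt n}\quad\Longrightarrow\quad\Phi(\mu-m)\le C\eta.$$

A segment of level $\ell$ then costs $\tilde O(\sqrt{n_\ell}\,\kappa)$. By a volume argument there are only $\tilde O(d/\sqrt{n_\ell})$ such segments, so the two square roots cancel. Using centroids with a volume potential goes back to Grünbaum (1960); see Lobel et al. (2018) for contextual search. The exponent $\sqrt n$ was suggested by the small-ball estimates of Paouris (2012).

## 8 Conclusion and Future Work

An adversary that only reorders rounds can force regret $\tilde\Theta(d^{3/2})$ per buffer slot. The price falls to $\tilde\Theta(d)$ if requests carry timestamps or if the buffer exceeds $T^{2/3}$.

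Besides the window in Remark 6.6, three questions remain open. Our algorithms need to know $k$. Our bounds do not improve when the noise has small variance. Finally, Algorithm 2 uses an exponentially large net, and we do not know an efficient algorithm with its guarantee.

## Appendix A. Proofs from Section 4

### A.1 Proof of Lemma 4.1

Write $x_a=V^{-1/2}a$ and $M=S^2=\mathbb E[x_ax_a^\top]$.

(i) We have $\mathbb E[ga^\top]=V^{1/2}S^\dagger MV^{1/2}=G$. Also $\mathbb E[gg^\top]=V^{1/2}S^\dagger MS^\dagger V^{1/2}\preceq V$, because $S^\dagger MS^\dagger$ is an orthogonal projection. Taking a trace gives $\mathbb E\|g\|^2_{V^{-1}}\le d$. By Cauchy–Schwarz, for every $v$,
$$\mathbb E[\langle v,g(a)\rangle c(a)]\le\|v\|_V\max_a|c(a)|.$$
This is the last claim. The choice $c(a)=\langle a,v\rangle$ gives $v^\top Gv\le\|v\|_V\|v\|_2$, so $\|G\|\le\|V\|^{1/2}$.

(ii) We first show that $x=x_{a'}$ lies in the range of $M$. Moving mass $\delta\le1/2$ to $a'$ turns $M$ into $(1-\delta)M+\delta xx^\top$. This matrix dominates both $(1-\delta)M$ and $\delta(M+xx^\top)$. If $x$ were outside the range, the square roots of the nonzero eigenvalues would lose $O(\delta)$, while the next one would gain $\Omega(\sqrt\delta)$. The linear term in (4.1) changes by $O(\delta)$, so this would contradict optimality.

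Hence $M$ is positive definite on the span of the vectors $x_a$. On that span, $2\,\mathrm{tr}\,M^{1/2}$ has gradient $S^\dagger$. First-order optimality gives
$$\mathbb E\langle a'-a,m\rangle+\beta\big(x_{a'}^\top S^\dagger x_{a'}-\tau\big)\le0.$$
Let $z=V^{1/2}(\mu-m)$, so that $z^\top Sz=\|\mu-m\|_G^2$. For every $a\in\mathcal D$,
$$|\langle a,\mu-m\rangle|=|\langle x_a,z\rangle|\le\beta\,x_a^\top S^\dagger x_a+\frac{z^\top Sz}{4\beta}.$$
Apply this to $a'$ and to $a\sim p$, use $\mathbb E[x_a^\top S^\dagger x_a]=\tau$, and add the three inequalities. ∎

### A.2 Proof of Theorem 4.2

**Upper bound.** A stale request was pending at the start of its phase, so there are at most $kJ$ stale rounds. Lemmas 7.1 and 7.2 bound the regret by $2\sqrt{JT}+2kJ+3Z\sqrt J$, which has the stated order.

For both lower bounds, let $\sigma$ be uniform on $\{\pm1\}^d$.

**The term $d\sqrt T$.** This bound is standard (Dani et al., 2008), and we recall an argument in our normalization. Serve requests in order, with $\mathcal D=\{\pm d^{-1/2}\}^d$, independent $\pm1$ rewards, and $\mu^*=\eta\sqrt d\,\sigma$, where $\eta=1/(4\sqrt T)$. All means lie in $[-1/4,1/4]$.

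Flipping $\sigma_i$ changes each mean by $2\eta$. By Lemma D.2, the two laws of the history have KL divergence at most $1/3$, hence total variation distance below $1/2$. In every round, each coordinate of $a_t$ therefore has the wrong sign with probability at least $1/4$, at a cost of $2\eta$. The regret is at least $d\sqrt T/8$.

**The term $\min\{dk,T\}$.** We postpone the informative outcomes, as reward-dependent delays do (Lancewicki et al., 2021), one coordinate at a time. Let $\mu^*=\sigma/2$ and $k_0=\min\{k,\lfloor T/d\rfloor\}$. Block $i\le d$ consists of $k_0$ requests. Their actions are plus and minus the $i$-th coordinate vector, with rewards $\pm\sigma_iB$, where $B\in\{0,1\}$ is a fresh fair bit for each request.

Within each block, the adversary first serves the requests with $B=0$. During these rounds, everything the agent has seen, including the timestamps, is independent of $\sigma_i$. Each such round costs $1/2$ in expectation, so the regret is at least $dk_0/4$. ∎

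## Appendix B. Proofs of Results in Section 6

### B.1 Proof of Theorem 6.1

No round is stale, so Lemmas 7.1 and 7.2 give
$$\mathrm{Regret}(T)\le2\sqrt{JT}+3Z\sqrt J=O\big(\sqrt{dTJ}+kJ^{3/2}\big).\qquad∎$$

### B.2 Proof of Theorem 6.2

If $d<100\log T$, the claim follows from the lower bound in Theorem 4.2. Assume therefore that $d\ge100\log T$ and $k\ge1$. Then $\log T\ge3$.

**Parameters.** Set
$$\rho=\sqrt{\frac{8\log T}d},\qquad d_0=\lceil16\log T\rceil,\qquad n=\Big\lfloor\frac d{2d_0}\Big\rfloor,\qquad N=\Big\lfloor\frac Tn\Big\rfloor,$$
$$k_0=\min\Big\{k,\Big\lfloor\frac{\rho^{1/3}T^{2/3}}{2n}\Big\rfloor\Big\},\qquad\gamma=\frac{k_0}{2N-k_0},\qquad\Delta=\frac\gamma{8\rho}.$$
We have $d/(68\log T)\le n\le d/(32\log T)$ and $nN\ge T/2$. Since $T\ge d^3$ and $\rho\ge d^{-1/2}$, we also have $k_0\ge1$ and
$$\frac{nk_0}{2T}\le\frac{k_0}{2N}\le\gamma\le\frac{k_0}N\le\Big(\frac\rho T\Big)^{1/3}\le\frac1d\le\rho\le\frac12.\tag{B.1}$$

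**Actions and parameter.** By Lemma D.3, there are unit vectors $v_1,\dots,v_T\in\mathbb R^{\lceil d/2\rceil}$ and $w_1,\dots,w_T\in\mathbb R^{d_0}$ whose pairwise inner products have absolute value at most $\rho$ and $1/2$ respectively. Put $v_0=0$. Divide the coordinates into one block of size $\lceil d/2\rceil$ and $n$ key blocks of size $d_0$, leaving any remainder unused.

The needle is an index $u\in\{0,\dots,T\}$. The keys $s_1,\dots,s_n$ are independent and uniform on $\{1,\dots,T\}$. Set
$$\mu^*=\sqrt2\,\big(\Delta v_u;\ w_{s_1}/8,\dots,w_{s_n}/8\big),$$
so that $\|\mu^*\|_2^2\le(n+1)/32\le d$.

Stage $j\le n$ consists of $N$ consecutive requests with the same decision set. This set contains $0$ and the vectors
$$a_{l,s}=2^{-1/2}(v_l;\ 0,\dots,w_s,\dots,0),\qquad 1\le l,s\le T,$$
with $w_s$ in key block $j$. All later requests have $\mathcal D=\{0\}$. The mean reward of $a_{l,s}$ is $x+y$, where
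$$x=\tfrac18\langle w_s,w_{s_j}\rangle,\qquad y=\Delta\langle v_l,v_u\rangle.$$
Both have absolute value at most $1/8$, and $|y|\le\gamma/8$ if $l\ne u$.

**Rewards.** Each request has an independent uniform *type* $\xi\in\{\pm1\}$. We set $r(0)=\xi$, so the adversary can read the type. Given $\xi$, the rewards $r(a_{l,s})\in\{\pm1\}$ are independent with means $x+y+\xi h$, where
$$h=\begin{cases}x-y/\gamma,&s=s_j\text{ and }l\ne u,\\x+y,&\text{otherwise.}\end{cases}$$
These means lie in $[-1/2,1/2]$. Averaging over $\xi$ gives $\langle a_{l,s},\mu^*\rangle$, as the model requires.

**Order.** Let $H$ be the number of requests of type $+1$ among the first $k_0$ of a stage. The adversary holds these and serves the other $k_0-H$, in what we call *loading rounds*. The remaining $M=N-k_0+H$ rounds of the stage are *spending rounds*. The adversary serves the held requests at a uniformly random set of $H$ of these rounds, and serves the rest of the stage in order of creation. The $t$-th served request is always among the first $t+k$ created, so this order is legal.

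Let $\mathbb P_u$ be the joint law of the keys, the loading lengths and the history of the agent.

**Step 1: making the types independent.** Define $\mathbb Q_u$ in the same way, except that the types in spending rounds are independent with mean $\gamma$. Given the served types, the rewards have the same conditional law under both measures. It therefore suffices to compare the sequences of types.

Fix a stage and condition on $H$. When $i$ spending rounds remain, let $H_i$ be the number of held requests remaining. Given the earlier positions and types, the next type has mean $H_i/i$ under $\mathbb P_u$. The variable $H_i$ is hypergeometric, with mean $iH/M$ and variance at most $iH/M$. Hence
$$\sum_{i=1}^M\mathbb E\Big[\Big(\frac{H_i}i-\gamma\Big)^2\,\Big|\,H\Big]\le\frac{(H-\gamma M)^2}M+\frac HM(1+\log T).$$

Our choice of $\gamma$ gives $H-\gamma M=(1-\gamma)(H-k_0/2)$. Since $H\sim\mathrm{Bin}(k_0,1/2)$ and $M\ge N/2$, the first term has expectation at most $k_0/(2N)\le\gamma$. Moreover $H/M\le k_0/N\le2\gamma$. The right side thus has expectation at most $3\gamma\log T$.

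The chain rule, convexity of KL divergence and Lemma D.2 now give
$$\mathrm{KL}(\mathbb P_u\|\mathbb Q_u)\le4n\gamma\log T\le d\gamma/8\le1/8.$$
By Pinsker's inequality, $\mathrm{TV}(\mathbb P_u,\mathbb Q_u)\le1/4$.

**Step 2: information about the needle.** Under $\mathbb Q_u$, the conditional mean of the reward observed for $a_{l,s}$ in stage $j$ is as follows.

| Action | Loading round | Spending round |
|---|---|---|
| $s=s_j$ and $l\ne u$ | $(1+1/\gamma)\,y$ | $(1+\gamma)\,x$ |
| all other $(l,s)$ | $0$ | $(1+\gamma)(x+y)$ |

Under $\mathbb Q_0$ the same table holds with $y=0$. The reward of the action $0$ has the same law under both measures. For $u\ge1$, the means can therefore differ in only three cases:

- (a) a spending round with $l=u$, by at most $1/4$;
- (b) a loading round with $s=s_j$, by at most $1/4$;
- (c) a spending round with $s\ne s_j$ and $l\ne u$, by at most $\gamma/4$.

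Let $B=\lceil\Delta T\rceil$. Stop the game once $B$ spending plays have used a wrong key, or after round $nN$ if this never happens. By (B.1),
$$\gamma^2B\le\frac{\gamma^3T}{8\rho}+\gamma^2\le1.$$

Under $\mathbb Q_0$, the history up to the end of loading in stage $j$ is independent of $s_j$. Each loading play therefore falls under (b) with probability at most $1/T$, so the expected number of such plays is at most 1. The expected number of plays under (a), averaged over $u\in\{1,\dots,T\}$, is also at most 1. For the stopped game, the chain rule and Lemma D.2 give
$$\frac1T\sum_{u=1}^T\mathrm{KL}(\mathbb Q_0\|\mathbb Q_u)\le\frac43\cdot\frac1{16}\,(1+1+\gamma^2B)\le\frac14.$$
The average total variation distance is thus at most $\sqrt{1/8}<0.36$.

**Step 3: regret.** Let $\mathcal E_u$ be the event that the count $B$ is reached, or that actions with $l=u$ are played in at most half of the first $nN$ rounds. This event is determined by the stopped game. The complements of $\mathcal E_1,\dots,\mathcal E_T$ are disjoint, so their $\mathbb Q_0$-probabilities sum to at most 1. By Steps 1 and 2,
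$$\frac1T\sum_{u=1}^T\mathbb P_u(\mathcal E_u)\ge1-\frac1T-0.36-\frac14\ge\frac14.$$

For $u\ge1$, the best action in stage $j$ is $a_{u,s_j}$. A wrong key loses at least $1/16$. The action $0$ and every action with $l\ne u$ lose at least $\Delta/2$. On $\mathcal E_u$, the regret is therefore at least $\min\{B/16,\ nN\Delta/4\}\ge\Delta T/16$.

Hence some needle and some keys give expected regret at least
$$\frac{\Delta T}{64}\ge\frac{nk_0}{1024\rho}=\Omega\big(\min\{nk/\rho,\ \rho^{-2/3}T^{2/3}\}\big).$$
Substituting the values of $n$ and $\rho$ proves the theorem. ∎

### B.3 Proof of Theorem 6.3

We work on the event of Lemma 7.4. Its complement contributes at most 2 to the regret.

**Number of segments.** Since $\|\phi_{s,\ell}(u)\|_2\le1$, every $\mathcal C_\ell$ always contains the ball of radius $1/T$ around $\mu^*$. Level $\ell$ is therefore refreshed at most $d\log(2T\sqrt d)/\sqrt{n_\ell}$ times. A segment of level $\ell$ ends only at round $T$ or at a refresh of a level $\ell'\ge\ell$. Summing a geometric series shows that level $\ell$ has $O(d\log T/\sqrt{n_\ell})$ segments.

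**Error in one segment.** Consider $\mu\in\mathcal C_\ell$ after step 3 of round $t$. Put $z=\mu-\mu^*$, and choose $u\in\mathcal U$ with $\|u-z\|_2\le1/T$. Subtracting the constraints for $\mu$ and $\mu^*$ and using (5.2), we obtain
$$\sum_{s=t_\ell}^t\|z\|_{\Sigma_{\pi_{s,\ell}}}\le1+\sum_{s=t_\ell}^t\langle\phi_{s,\ell}(u),u\rangle\le2+\sum_{s=t_\ell}^t\langle\phi_{s,\ell}(u),z\rangle\le3\kappa.$$
Because $K_{s,\ell}\preceq4n_\ell\Sigma_{\pi_{s,\ell}}$, every $\mu\in\mathcal C_\ell$ satisfies
$$\sum_{s=t_\ell}^t\|\mu-\mu^*\|_{K_{s,\ell}}\le6\sqrt{n_\ell}\,\kappa.$$

If $t$ is not the last round of its segment, then $\mathcal C_\ell$ fills more than an $e^{-\sqrt{n_\ell}}$ fraction of $\Theta_\ell$. The set $\Theta_\ell$ is constant during the segment, so Lemma 7.5 applies and gives
$$\sum_{s=t_\ell}^t\|\mu^*-m_\ell\|_{K_{s,\ell}}=O(\sqrt{n_\ell}\,\kappa).\tag{B.2}$$

**Summation.** By the definition of $\hat\mu_t$ and the triangle inequality,
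$$\sum_\ell\|\hat\mu_t-\mu^*\|_{K_{t,\ell}}\le2\sum_\ell\|\mu^*-m_\ell\|_{K_{t,\ell}}.$$
Also $\|\hat\mu_t-\mu^*\|_{Q_{L+1}}\le2/T$. By Lemma 7.3, the greedy action in round $t$ has regret at most
$$2\max_{a\in\mathcal D_t}|\langle a,\hat\mu_t-\mu^*\rangle|\le4\sqrt{L+1}\,\Big(\frac1T+\sum_\ell\|\mu^*-m_\ell\|_{K_{t,\ell}}\Big).$$

Only $O(d\log T)$ rounds end a segment, and each costs at most 2. By (B.2) and the bound on the number of segments, the other greedy rounds cost $O((L+1)^{3/2}\kappa d\log T)$ in total. Exploration costs at most $2(L+1)qT=2dT^{2/3}$ in expectation. Finally, $T\ge d^3$ gives $\kappa=4k+\tilde O(T^{2/3})$. ∎

## Appendix C. Proofs of Technical Lemmas

### C.1 Proof of Lemma 7.1

A round of phase $j$ that is not stale has $\tau_t=\mathrm{tr}(V_j^{-1}G_t)$. Since $\det(I+A)\ge1+\mathrm{tr}A$ for $A\succeq0$, every phase except possibly the last at least doubles the determinant.

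The matrices $V_j$ increase, so Lemma 4.1(i) gives $\|V_{j+1}\|\le\|V_j\|+|I_j|\,\|V_j\|^{1/2}$. By induction, $\|V_j\|^{1/2}\le d^{-1/2}+T/2$. Hence $\det V_j/\det V_1\le(1+T\sqrt d)^{2d}$, and there are at most $J$ phases.

Charge regret 2 to each stale round and to the last round of each phase. There are at most $\min\{J,T\}\le\sqrt{JT}$ rounds of the latter kind. Let $I_j'$ be the remaining rounds of phase $j$, and put
$$A_j=V_j^{-1/2}\Big(\sum_{t\in I'_j}G_t\Big)V_j^{-1/2}.$$
Then $\mathrm{tr}A_j=\sum_{t\in I'_j}\tau_t<1$, so $I-(I+A_j)^{-1}\succeq A_j/2$. Since $V_{j+1}\succeq V_j^{1/2}(I+A_j)V_j^{1/2}$, it follows that
$$\sum_{t\in I'_j}\|m_j-\mu^*\|_{G_t}^2=\|V_j^{-1/2}e_j\|_{A_j}^2\le2\|e_j\|_{W_j}^2.$$
By Lemma 4.1(ii), the conditional expected regrets of the rounds in $I_j'$ sum to at most $2\beta+\|e_j\|^2_{W_j}/\beta$. Summing over $j$ completes the proof. ∎

### C.2 Proof of Lemma 7.2

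For a request $\omega=(\mathcal D,r)$, let
$$h_j(\omega)=\mathbb E_{a\sim p}[g(a)\epsilon(a)],$$
where $p$ and $g$ are computed from $(V_j,m_j,\mathcal D)$. Lemma 4.1(i) gives $\|h_j(\omega)\|_{V_j^{-1}}\le2$. Also define
$$\zeta_t=g_t(a_t)r_t(a_t)-\mathbb E_{a\sim p_t}[g_t(a)r_t(a)].$$
If round $t$ uses the state of phase $i(t)$, then Lemma 4.1(i) gives
$$e_{j+1}-e_j=\sum_{t\in I_j}\big(\zeta_t+h_{i(t)}(\omega_t)\big),\qquad e_1=-\mu^*/d.\tag{C.1}$$

**The martingale part.** Put
$$y_j=\sum_{t\in I_j}\zeta_t+\sum_{\omega\text{ created in }I_j}h_j(\omega),\qquad Y_j=\sum_{i<j}y_i.$$
List these summands in the order in which their randomness is drawn. The phase of a round and its state are determined before the round starts. Therefore $h_j(\omega)$ has conditional mean zero when the rewards of $\omega$ are drawn, and $\zeta_t$ has conditional mean zero when $a_t$ is drawn.

The summands are thus square-integrable martingale differences. In total $T+k$ requests are created, so orthogonality and Lemma 4.1(i) give
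$$\mathbb E\sum_j\|y_j\|^2_{V_j^{-1}}\le dT+4(T+k)\le9dT,\qquad\mathbb E\sum_jY_j^\top V_j^{-1}y_j=0.$$
Since $Y_1=0$, shifting the index yields
$$\sum_j\|Y_{j+1}\|^2_{W_j}\le\sum_j\Big(\|Y_{j+1}\|^2_{V_j^{-1}}-\|Y_j\|^2_{V_j^{-1}}\Big).$$
The right side has expectation at most $9dT$. Using $Y_j=Y_{j+1}-y_j$ and $W_j\preceq V_j^{-1}$, we conclude that $(\mathbb E[\![Y]\!]^2)^{1/2}\le6\sqrt{dT}$.

**Step sequences.** If a sequence equals $0$ before index $i$ and a fixed vector $v$ from then on, its seminorm is at most $\|v\|_{V_i^{-1}}$, by telescoping. In particular, the constant sequence $e_1$ has seminorm at most $\|\mu^*\|_2/\sqrt d\le1$.

**With timestamps.** By (C.1), the vector $e_1+Y_j-e_j$ is the sum of $h_i(\omega)$ over the requests pending at the start of phase $j$, where $i<j$ is the phase in which $\omega$ was created. Its $V_j^{-1}$-norm is at most $2k$. Hence
$$[\![e]\!]\le1+[\![Y]\!]+2k\sqrt J.$$

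**Without timestamps.** Apply (3.1) to $h_j$ on $I_j$. Then (C.1) becomes $e_{j+1}-e_j=y_j+c_j$, where $\|c_j\|_{V_j^{-1}}\le4k$. Each $c_j$ contributes one step sequence, so
$$[\![e]\!]\le1+[\![Y]\!]+4kJ.$$

In both cases, Minkowski's inequality gives $\mathbb E[\![e]\!]^2\le Z^2$. ∎

### C.3 Proof of Lemma 7.3

We show by downward induction that, for $0\le\ell\le L+1$, there is $F_\ell\succeq0$ of rank less than $2^\ell$ with
$$aa^\top\preceq(L+1-\ell)Q_\ell+F_\ell\qquad\text{for all }a\in\mathcal D.$$
The case $\ell=0$ is the lemma. For $\ell=L+1$, take $F_{L+1}=I$.

Assume the claim for $\ell+1$, and write $Q=Q_{\ell+1}$ and $c=L-\ell$. Let $P$ be the orthogonal projection onto the kernel of $Q^{-1/2}F_{\ell+1}Q^{-1/2}$. This kernel has codimension less than $2n_\ell$, and $\|PQ^{-1/2}a\|_2^2\le c$ for every $a\in\mathcal D$.

Let $\nu_1\ge\dots\ge\nu_d$ be the eigenvalues of $Q^{-1/2}\Sigma_{p_\ell}Q^{-1/2}$. The trace of this matrix on the range of $P$ is at most $c$, so $\sum_{i>2n_\ell}\nu_i\le c$. First-order optimality in (5.1) gives, for every $a\in\mathcal D$,
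$$a^\top(Q+H_\ell)^{-1}a\le\mathrm{tr}\big((Q+H_\ell)^{-1}\Sigma_{p_\ell}\big)=\sum_i\frac{\nu_i}{1+2n_\ell\nu_i}\le1+c.$$
Thus $aa^\top\preceq(c+1)(Q+H_\ell)$. The claim for $\ell$ follows with $F_\ell=(c+1)(H_\ell-K_\ell)$. ∎

### C.4 Proof of Lemma 7.4

Fix $\ell$, $u\in\mathcal U$ and rounds $s_0\le t$. Consider a segment of level $\ell$ that starts at $s_0$. Whether a round belongs to this segment is determined before that round begins. During the segment, the map $\mathcal D\mapsto(\pi_\ell,\psi_\ell)$ does not change.

At $\mu=\mu^*$, the summand in (5.3) equals $X_s+h(\omega_s)$, where
$$X_s=\frac{\mathbf 1\{f(s)=\ell\}}q\psi_{s,\ell}(u,a_s)r_s(a_s)-\mathbb E_{a\sim\pi_{s,\ell}}[\psi_{s,\ell}(u,a)r_s(a)],$$
$$h(\omega)=\mathbb E_{a\sim\pi_\ell}[\psi_\ell(u,a)\epsilon(a)].$$
By (5.2), the $X_s$ are martingale differences with $|X_s|\le2\sqrt{2d}/q$ and conditional variance at most $1/q$. Also $|h|\le2$.

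By (3.1), $\sum_sh(\omega_s)$ is within $4k$ of the sum of $h$ over the requests created in $[s_0,t]$. In order of creation, the latter is a sum of at most $2T$ martingale differences bounded by 2.

Stop both martingales at the end of the segment and apply Lemma D.4. A union bound over $\ell,u,s_0,t$, with total failure probability $1/T$, requires $x=O(d\log T)$ in that lemma. The resulting bound is at most $\kappa-1$ when $C_0$ is large enough. ∎

### C.5 Proof of Lemma 7.5

After an affine change of variables, we may assume $m=0$ and $\Gamma=I$. Let $\sigma_s=\|K_s\|^{1/2}$ and $\sigma=\sum_s\sigma_s$. The case $\sigma=0$ is trivial, so assume $\sigma>0$. By hypothesis, there are orthogonal projections $P_s$ of rank $n$ such that
$$\sigma_s\|P_sz\|_2\le\|z\|_{K_s}\le\sigma_s\|z\|_2.$$
Let $\mathcal E$ be the event $\Phi(X-\mu)\le\eta$.

We first bound $\sigma$. On $\mathcal E$, the indices with $\|P_s(X-\mu)\|_2\le2\eta/\sigma$ carry at least half of the weights $\sigma_s/\sigma$. Each $P_sX$ is isotropic and log-concave in dimension $n$. A unit ball in $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$. Markov's inequality and Lemma D.5(a) therefore give
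$$e^{-n}<\mathbb P(\mathcal E)\le2\max_s\mathbb P\Big(\|P_s(X-\mu)\|_2\le\frac{2\eta}\sigma\Big)\le2\Big(\frac{C_1\eta}{\sigma\sqrt n}\Big)^n.$$
Hence $\sigma\sqrt n\le2eC_1\eta$.

Next, choose a subgradient $v$ of the seminorm $\Phi$ at $\mu$. Then $\langle v,\mu\rangle=\Phi(\mu)$ and $\langle v,z\rangle\le\Phi(z)$ for all $z$, so $\|v\|_2\le\sigma$. On $\mathcal E$ we have $\langle v,X\rangle\ge\Phi(\mu)-\eta$. If $\Phi(\mu)-\eta$ exceeded $(1+\sqrt n)\sigma$, Lemma D.5(b) would give $\mathbb P(\mathcal E)\le e^{-\sqrt n}$, contrary to the hypothesis. Therefore
$$\Phi(\mu)\le\eta+2\sigma\sqrt n\le(1+4eC_1)\eta.\qquad∎$$

## Appendix D. Auxiliary Lemmas

**Lemma D.1 (Kiefer and Wolfowitz, 1960).** Every finite nonempty $\mathcal D\subset\mathbb R^d$ carries a distribution $p$, called a G-optimal design, such that $\langle a,u\rangle^2\le d\,\|u\|^2_{\Sigma_p}$ for all $a\in\mathcal D$ and $u\in\mathbb R^d$.

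**Lemma D.2.** If $P$ and $P'$ are laws on $\{\pm1\}$ with means $\alpha$ and $\alpha'$, where $|\alpha'|\le1/2$, then $\mathrm{KL}(P\|P')\le\frac43(\alpha-\alpha')^2$.

*Proof.* The KL divergence is at most the $\chi^2$-divergence, which equals $(\alpha-\alpha')^2/(1-\alpha'^2)$. ∎

**Lemma D.3.** For every $m\ge1$, there are $T$ unit vectors in $\mathbb R^m$ whose pairwise inner products have absolute value at most $\sqrt{4\log T/m}$.

*Proof.* Draw them independently from $\{\pm m^{-1/2}\}^m$. By Hoeffding's inequality, each pair fails with probability at most $2/T^2$, and there are fewer than $T^2/2$ pairs. ∎

**Lemma D.4 (Freedman, 1975).** Suppose martingale differences are bounded by $b$ in absolute value, and their conditional variances sum to at most $v$. With probability at least $1-2e^{-x}$, their sum has absolute value at most $\sqrt{2vx}+bx$.

**Lemma D.5.** Let $X\in\mathbb R^n$ be log-concave and isotropic, that is, with mean zero and identity covariance.

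(a) The density of $X$ is at most $C^n$ everywhere. This is the slicing theorem of Klartag and Lehec (2025, Theorem 1.2 and equations (5)–(6)), combined with the inequality $\sup f\le e^nf(0)$ for centered log-concave densities (Fradelizi, 1997).

(b) For every unit vector $v$ and every $y>1$, $\mathbb P(|\langle v,X\rangle|>y)\le e^{1-y}$ (Lovász and Vempala, 2007, Section 5).
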